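# The Best Arm Evades Only in a Crowd: Tight Memory–Pass Trade-offs for Pure Exploration with an Unknown Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming algorithm that finds the best of $n$ arms with $O(n/\Delta^2)$ pulls, without knowing the gap $\Delta$, needs nearly $\log(1/\Delta)$ passes unless its memory is nearly linear (Assadi and Wang, COLT'24). In the hard instances, almost all arms are tied. We determine how the pass complexity depends on the ties that may occur. If at most $t(a)$ arms lie within $\Delta$ below the $a$-th best arm, then the pass complexity with $m$ stored arms is governed by the number of iterations that the map $a\mapsto t(a)/m$ needs to reach $1$. This number does not depend on $\Delta$. The case $t(a)=O(a)$ covers means drawn from any log-concave distribution. In that case $\Theta(n^{1/P})$ stored arms are necessary and sufficient for $P$ passes, and the pass complexity is $\Theta(\min\{\log_m n,\lceil\log_n(1/\Delta)\rceil\})$.

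## 1 Introduction

In pure exploration for multi-armed bandits (MABs), we pull $n$ arms with unknown reward distributions in order to find the one with the largest mean. The benchmark cost is $O(n/\Delta^2)$ pulls, where $\Delta$ is the gap between the two largest means [EMM06]. In the streaming model of Assadi and Wang [AW20], the arms arrive one at a time and only a few can be kept. If $\Delta$ is known, one pass and one stored arm attain the benchmark.

The situation changes when $\Delta$ is unknown. A single pass then has unbounded sample complexity [AW22]. Jin, Huang, Tang and Xiao [JHTX21] obtained near-optimal sample complexity with $O(\log(1/\Delta))$ passes and one stored arm. Assadi and Wang [AW24] proved that $\Omega(\log(1/\Delta)/\log\log(1/\Delta))$ passes are needed with any memory of $o(n/\log^3(1/\Delta))$ arms. In the worst case, therefore, the number of passes grows without bound as $\Delta\to0$, and memory barely helps.

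The instances of [AW24] have a particular shape: a few special arms sit above an enormous tie. No algorithm can tell whether the tied arms in its memory need more pulls or have already been beaten by an arm it did not keep. This suggests the following question.

> *Which ties let the best arm evade? If we limit how many arms can be nearly tied at each rank, how many passes are needed with $m$ stored arms and $O(n/\Delta^2)$ pulls?*

Call the arms lying less than $\Delta$ below the $a$-th best arm its *crowd*. An instance has *profile* $t$ if this crowd has at most $t(a)$ arms for every $a$. The condition is invariant under rescaling the means, so it gives no lower bound on $\Delta$. It also leaves the stream order adversarial.

The main example is the linear profile $t(a)=ra$. Independent means from any log-concave distribution satisfy it with a constant $r$ and probability $0.99$ (Observation 2.1). It still permits an exact tie among half of the arms.

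> **Result 1** (informal version of Corollary 3.2). Fix $P\ge2$ and let $r\le n^{1-\Omega(1)}$. On instances with profile $ra$, a memory of $\Theta(r^{1-1/P}n^{1/P})$ arms is necessary and sufficient to find the best arm with $P$ passes and $O(n/\Delta^2)$ pulls.

For constant $r$, two passes and $O(\sqrt n)$ stored arms thus suffice even when $\Delta=2^{-n}$. The all-or-nothing role of memory is replaced by a smooth trade-off. This is one case of a rule for general profiles.

> **Result 2** (informal version of Corollary 3.3). Let $D(t,m)$ be the number of iterations of $a\mapsto\lceil t(a)/m\rceil$ needed to go from $n$ to $1$. Unless $t$ permits a crowd of $n^{1-o(1)}$ arms at rank $n^{o(1)}$, the optimal number of passes is
> $$\Theta\big(\min\{D(t,m),\ \lceil\log_n(1/\Delta)\rceil\}\big),$$
> up to a factor $O(\log\log n)$ in the memory $m$.

The linear profile with constant $r$ gives $\Theta(\min\{\log_m n,\lceil\log_n(1/\Delta)\rceil\})$ passes, which is always $O(1+\sqrt{\log_m(1/\Delta)})$. The profile $\lceil\sqrt a\,\rceil$ with polylogarithmic memory has $D=\Theta(\log\log n)$. If the iteration never reaches $1$, then the best arm evades: the number of passes is unbounded as $\Delta\to0$.

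The factor $\log\log n$ cannot be removed. For the profile $ra$ and a wide range of $r$, a gap-independent number of passes becomes possible at exactly $\Theta(r\log\log n)$ stored arms (Theorem 4).

Our sample bounds hold with high probability, whereas [AW24] bound the expectation. Their barrier persists under our convention when ties are unrestricted. Proposition 3.4 treats expected budgets.

### 1.1 Our Techniques

Our main algorithm refines its accuracy only when the memory is full of arms that cannot be told apart from the best one seen so far. This is affordable as long as no single crowd can fill the memory. Suppose that we have seen an arm of rank $a$. Every crowd that still matters has at most $t(a)$ arms, so we can safely process a random $m/t(a)$ fraction of the stream. That fraction contains an arm of rank about $t(a)/m$, which gives the recursion.

Pruning against growing random samples is a classical idea [FR75, Cla95]. Here it protects the sample budget. To avoid a factor $\log n$ in the pulls, we mix frequent unreliable estimates with rare reliable ones, in the spirit of [AW20, JHTX21].

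The lower bound starts from the reversed batches of [AKP22, AW24]. One special arm above a large tie would violate the profile, so we lift many arms of a batch at once. A batch of $k$ arms can hide about $k/m$ lifted arms from the memory. These arms permit a tie of size $t(k/m)$ beneath them, and the remaining batches must fit inside that tie. The same recursion appears. We compare every such instance with one reference instance, which avoids an induction over passes.

### 1.2 Related Work

Karpov and Wang [KW25] obtain $O(\log n)$ passes for the instance-sensitive sample complexity, but they are given $\Delta$. Jin, Zhang and Zhou [JZZ25] and Tuynman and Degenne [TD25] give instance-dependent bounds on the number of batches. Those bounds still grow logarithmically when all gaps are scaled down, an operation that preserves the profile. Maiti, Patil and Khan [MPK21] use distributional assumptions on the means for the $\varepsilon$-best arm problem, where the accuracy is an input. Multi-pass trade-offs for regret appear in [AKP22, HYZ25].

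The bound $n^{1/P}$ recalls streaming selection [MP80], although a maximum without noise needs only one pass and one cell. Comparing truncated runs is a standard device; see [HLZH26] for a recent use.

## 2 Preliminaries

**Notation.** Arms are numbered $1,\dots,n$ by their position in the stream. Rewards lie in $[0,1]$, and our lower bounds use Bernoulli arms. The sorted means are $\mu_{[1]}>\mu_{[2]}\ge\dots\ge\mu_{[n]}$, with ties in rank broken arbitrarily, and $\Delta=\mu_{[1]}-\mu_{[2]}$. We write $\log$ for $\log_2$. Appendix A lists the probabilistic facts we use.

### 2.1 The Multi-pass Streaming MABs Model

We use the model of [AW24]. The arms arrive in an adversarial order, which is the same in every pass. An algorithm with memory $m$ may pull the arriving arm and any of at most $m$ stored arms. A discarded arm is unavailable until it arrives again. Statistics and random bits are free.

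An algorithm *solves* a class of instances with *budget* $f$ and *error* $\delta$ if, on each instance of the class, with probability at least $1-\delta$ it returns the best arm after at most $f(\Delta)$ pulls. It knows $n$ and the class, but not $\Delta$. A $P$-pass algorithm never makes more than $P$ passes. Our algorithms return a stored arm. Our lower bounds hold even if returning an index is enough.

### 2.2 Crowds and Profiles

The *crowd* of rank $a$ consists of the arms of rank $i\ge a$ with $\mu_{[i]}>\mu_{[a]}-\Delta$. A *profile* is a nondecreasing function $t$ from positive integers to positive integers.

Let $\mathcal I(t)$ be the class of $n$-arm instances, in any order, in which the crowd of each rank $a$ has at most $t(a)$ arms. Let $\mathcal I(t,\widetilde\Delta)$ be its subclass with $\Delta\ge\widetilde\Delta$. For an integer $r\in[n]$, write $t_r(a)=ra$.

**Observation 2.1.** *For every $\delta>0$ there is an $r$, depending only on $\delta$, with the following property. If the means are drawn independently from a log-concave density, then with probability at least $1-\delta$ every crowd satisfies the bound $ra$.*

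The proof is in Appendix B.

## 3 Main Results

We first make the recursion precise.

> **The depth $D(t,s)$ of a profile $t$ at $s>0$.**
>
> 1. Let $k_1=\max\{k\le n-1:\ t(n-k+1)\ge k\}$ and $a_0=n$.
> 2. For $p\ge1$, let $a_p=\lceil k_p/s\rceil$ and $k_{p+1}=\min\{k_p,\,t(a_p)\}$.
> 3. Let $D(t,s)$ be the least $p$ with $k_p\le s$, or $\infty$ if there is none.

The depth is nonincreasing in $s$. A finite depth is at most $n$, because the sequence $k_p$ is constant once it repeats a value.

**Observation 3.1.**

1. *In an instance of $\mathcal I(t)$, the crowd of any rank $a\le a_{p-1}$ has at most $k_p$ arms.*
2. *If $s\ge1$ and $D(t,s)<\infty$, then $D(t,2s)\le\lceil\log n\rceil$.*
3. *For $s^*=r(n/r)^{1/P}$, we have $D(t_r,2s^*)\le P<D(t_r,s^*/3)$.*

*Proof.* (1) The crowd of rank $1$ is a single arm. A crowd of size $k$ at rank $a\ge2$ has $a\le n-k+1$, so $k\le t(n-k+1)$ and $k\le k_1$. The claim follows by induction, as $a_p$ is nonincreasing.

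(2) Suppose that $t(a)>s(a-1)$ for some $2\le a\le\lceil k_1/s\rceil$. Induction then gives $k_p>s(a-1)\ge s$ for all $p$, so the depth is infinite. Hence $t(a)\le s(a-1)$ on this range. In the recursion at $2s$, as long as $k_p>2s$, we get $k_{p+1}\le s(\lceil k_p/(2s)\rceil-1)<k_p/2$.

(3) Put $x=(n/r)^{1/P}$, and note that $n/2\le k_1\le n$. At $s=2s^*$, we have $k_{p+1}\le 2rk_p/s=k_p/x$ while $k_p>s$. Since $n/x^{P-1}=s^*$, the depth is at most $P$. At $s=s^*/3$, we always have $k_{p+1}\ge k_p/x$, so $k_P\ge s^*/2>s$. ∎

Our first algorithm works for every profile of finite depth.

**Theorem 1.** *Let $s\ge1$, $\delta\in(0,1/2)$ and $P=D(t,s)<\infty$. There is a $P$-pass algorithm with memory $m=O(s\log(P/\delta)+\log(n/\delta))$ that solves $\mathcal I(t)$ with error $\delta$ and budget*
$$O\left(\frac1{\Delta^2}\left(n\log\frac1\delta+Pm\log\frac{n\log(2/\Delta)}{\delta}\right)\right).$$

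Some $\log\log(1/\Delta)$ term is unavoidable even for two arms offline [Far64, JMNB14]. The second algorithm is better when the gap is only moderately small.

**Theorem 2.** *Fix $\alpha\in(0,1/2]$ and $\delta\in(0,1/2)$, let $n$ be large, and suppose that $t(\lceil n^\alpha\rceil)\le n^{1-\alpha}$. There is an algorithm with memory $1$ that, on each instance of $\mathcal I(t)$, with probability at least $1-\delta$ returns the best arm using $O(1+\log_n(1/\Delta))$ passes and $O\big((n+n^{1-\alpha/2}\log\log(4/\Delta))/\Delta^2\big)$ pulls.*

One lower bound matches both algorithms.

**Theorem 3.** *Let $t$ be any profile, $m\ge1$, $C\ge1$ and $\delta\in(0,1/16)$. Let $d$ be an integer with $2\le d\le D(t,16m)$, and let $\widetilde\Delta\le(\delta/(6Cn^2))^{2d}$. Every algorithm with memory $m$ that solves $\mathcal I(t,\widetilde\Delta)$ with budget $Cn/\Delta^2$ and error $\delta$ needs at least $(1-16\delta)d$ passes. The same holds for any finite budget $f$ if $\widetilde\Delta$ is small enough.*

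In the two corollaries, $n$ and the constants $C$ and $c$ are sufficiently large in terms of the fixed parameters. In particular, $(\delta/(6Cn^2))^2\ge n^{-5}$.

**Corollary 3.2** (formalization of Result 1). *Fix $P\ge2$, $\alpha>0$ and $0<\delta<1/(16(P+1))$. Let $r\le n^{1-\alpha}$ and $2^{-n}\le\widetilde\Delta\le n^{-5(P+1)}$. The least memory with which a $P$-pass algorithm solves $\mathcal I(t_r,\widetilde\Delta)$ with budget $Cn/\Delta^2$ and error $\delta$ is $\Theta(r^{1-1/P}n^{1/P})$.*

*Proof.* Use Observation 3.1(3). Since $n^{1/P}\le s^*\le n^{1-\alpha/2}$, Theorem 1 at $s=2s^*$ has memory $O(s^*)$ and budget $O(n/\Delta^2)$. If $16m\le s^*/3$, then Theorem 3 with $d=P+1$ requires more than $P$ passes. ∎

**Corollary 3.3** (formalization of Result 2). *Fix $\alpha\in(0,1/2]$ and $\delta\in(0,1/16)$. Suppose that $t(\lceil n^\alpha\rceil)\le n^{1-\alpha}$, $c\log n\le m\le n^{1-\alpha}$ and $2^{-n}\le\widetilde\Delta\le1/2$. Put $L=\lceil\log_n(1/\widetilde\Delta)\rceil$. Let $P^*$ be the least number of passes for solving $\mathcal I(t,\widetilde\Delta)$ with memory $m$, budget $Cn/\Delta^2$ and error $\delta$. Then*
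$$\Omega\big(\min\{D(t,16m),\,L\}\big)\ \le\ P^*\ \le\ O\Big(\min\Big\{D\Big(t,\frac{m}{c\log\log n}\Big),\,L\Big\}\Big).$$
*For $t=t_r$ with constant $r$, we have $P^*=\Theta(\min\{\log_m n,\,L\})$.*

*Proof.* For the lower bound, apply Theorem 3 with $d=\min\{D(t,16m),\lfloor\frac15\log_n(1/\widetilde\Delta)\rfloor\}$. If $d<2$, the claim is trivial.

Theorem 2, cut off after $O(L)$ passes, gives one upper bound. For the other, let $s=m/(c\log\log n)$ and assume that $D(t,s)<\infty$. Apply Theorem 1 at $2s$. By Observation 3.1(2), it makes at most $\min\{D(t,s),\lceil\log n\rceil\}$ passes. Its memory is therefore at most $m$, and its budget is $O(n/\Delta^2)$. The last claim follows from Observation 3.1(3), after decreasing $\alpha$ if necessary. ∎

Next we show that the factor $\log\log n$ is needed. Although $D(t_r,4r)=O(\log n)$, a memory of $O(r)$ arms is not enough.

**Theorem 4.** *Let $n$ be large, $\log n\le r\le2^{\sqrt{\log n}}$ and $J=\lfloor\log_r n\rfloor$. If $m+2\le(r/8)\ln J$, then no algorithm with memory $m$ and a bounded number of passes solves $\mathcal I(t_r)$ with error $1/2$, for any finite budget.*

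Together with Theorem 1 at $s=4r$, this places the threshold for gap-independent passes at $\Theta(r\log\log n)$ stored arms.

Finally, consider budgets in expectation on $\mathcal I(t,\widetilde\Delta)$. We may run Theorem 1 with $\delta=\widetilde\Delta^2$ and stop it once it exceeds its budget for the gap $\widetilde\Delta$. This gives an expected budget with the same number of passes, at the cost of a factor $O(\log(1/\widetilde\Delta))$ in memory and pulls. A cost of this kind in memory is necessary.

**Proposition 3.4.** *Let $1\le m\le n/16$ and $C\ge1$. Suppose that an algorithm with memory $m$ is correct with probability at least $7/8$ and makes at most $Cn/\Delta^2$ expected pulls on every instance of $\mathcal I(t_4,\widetilde\Delta)$. Then it needs $\Omega\big(\log(1/\widetilde\Delta)/(m+\log(Cn))\big)$ passes.*

## 4 The Multi-Pass Algorithms

Throughout this section, $h=\ln(10/\delta)\ge2$.

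### 4.1 Passes Independent of the Gap: Proof of Theorem 1

Set
$$\lambda=2\ln\frac{5P}\delta,\qquad b=\Big\lceil\max\Big\{6\lambda s,\ \log\frac{5n^2}\delta\Big\}\Big\rceil,\qquad q_p=\min\Big\{1,\frac{\lambda s}{k_p}\Big\},\qquad q_0=0.$$
The $q_p$ are nondecreasing and $q_P=1$. Independently assign each arm to one *layer*, choosing layer $p$ with probability $q_p-q_{p-1}$. The algorithm keeps a set $M$ of at most $4b$ arms, an accuracy $\varepsilon$ (initially $1$), and a threshold $\tau$ (initially $-\infty$).

> **Prune$(v)$.** Set $\tau\leftarrow\max\{\tau,v-\varepsilon\}$. Discard all stored arms whose estimate is below $\tau-\varepsilon$.
>
> **Calibrate.** On the $j$-th call, estimate each stored arm from $\lceil\varepsilon^{-2}\ln(20nj^2/\delta)\rceil$ fresh pulls and mark it *calibrated*. If $M\neq\emptyset$, call Prune with the largest estimate.
>
> **Sweep.** Pull each uncalibrated stored arm $N=\lceil h/\varepsilon^2\rceil$ more times, and let its estimate be the average of all its pulls. Call Prune with the $(b+1)$-th largest estimate in $M$.
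>
> **The algorithm.**
>
> 1. In pass $p=1,\dots,P$, store each arriving arm of layer $p$ and ignore the others.
> 2. Whenever $|M|=4b$, call Sweep. Then, while $|M|>3b$, halve $\varepsilon$ and call Calibrate.
> 3. At the end of every pass, call Calibrate.
> 4. After pass $P$, while $|M|>1$, halve $\varepsilon$ and call Calibrate. Return the remaining arm.

Every change of $\varepsilon$ is followed by a calibration. Hence all estimates used by Prune were made at the current accuracy, and all sweeps that pull a given arm use the same $\varepsilon$.

For the analysis, when a sweep first pulls an arm, draw the whole infinite sequence of rewards that sweeps will read from it. Call the arm *unlucky* if, for some $g\ge1$, the first $gN$ rewards average more than $\varepsilon$ below its mean. Given everything drawn earlier, this has probability at most $\sum_{g\ge1}e^{-2hg}\le\delta/5$. An arm that no sweep pulls is not unlucky. Call an estimate *accurate* if its error is at most $\varepsilon$.

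**Lemma 4.1.** *With probability at least $1-\delta$, all of the following hold.*

1. *All estimates made by Calibrate are accurate.*
2. *In every sweep, at most $b$ uncalibrated arms have inaccurate estimates.*
3. *The best arm is not unlucky.*
4. *For each $p<P$, layers $1,\dots,p$ contain an arm of rank at most $a_p$ that is not unlucky.*
5. *For each $p\le P$ and $a\le a_{p-1}$, layers $1,\dots,p$ contain at most $b$ arms of the crowd of rank $a$.*

*Proof.* We charge $\delta/5$ to each item. Item 1 follows from Fact A.1 and a union bound, and item 3 was shown above.

For item 2, fix the $u$-th sweep. At most $4b$ arms are first pulled in sweep $u-g+1$. If such an arm is still stored and uncalibrated, its estimate is the average of the first $gN$ rewards of its sequence. When the sequence is drawn, this average is inaccurate with conditional probability at most $2e^{-2hg}$. These bounds sum to at most $8b\sum_{g\ge1}e^{-4g}\le b/6$. By Fact A.2, the item fails in this sweep with probability at most $2^{-b}$. There are at most $n$ sweeps.

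For item 4, if $q_p=1$ then item 3 suffices. Otherwise $q_pa_p\ge\lambda$. Let $X$ be the number of arms of rank at most $a_p$ in layers $1,\dots,p$. Given the layers, all of them are unlucky with probability at most $2^{-X}$. Moreover,
$$\mathbb E\,[2^{-X}]=(1-q_p/2)^{a_p}\le e^{-\lambda/2}=\delta/(5P).$$

For item 5, Observation 3.1(1) shows that each count has mean at most $q_pk_p\le\lambda s\le b/6$. Apply Fact A.2 and a union bound over at most $n^2$ pairs $(p,a)$. ∎

Assume from now on that all five items hold.

**Claim 4.2.** *We always have $\tau\le\mu_{[1]}$, and Prune never discards the best arm.*

*Proof.* In each call Prune$(v)$, some accurate estimate is at least $v$, by items 1 and 2. So $v-\varepsilon\le\mu_{[1]}$. By items 1 and 3, the estimate of the best arm is at least $\mu_{[1]}-\varepsilon\ge\tau-\varepsilon$. ∎

**Claim 4.3.** *If $4\varepsilon<\Delta$, then a call to Prune during a pass leaves at most $3b$ arms.*

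*Proof.* Consider a call Prune$(v)$ in pass $p$. For $p\ge2$, we first show that after the call
$$\tau+2\varepsilon\ge\mu_{[a_{p-1}]}.\tag{1}$$
Let $z$ be the arm given by item 4 for $p-1$. If $z$ has been discarded, then at that moment $\tau$ exceeded its estimate by more than the accuracy. So $\tau>\mu_z$ from then on. Otherwise $z$ took part in the latest calibration, which used the current $\varepsilon$ and ensured $\tau\ge\mu_z-2\varepsilon$. This proves (1).

At most $b$ survivors have an estimate above $v$, and at most $b$ have an inaccurate estimate. Every other survivor has an accurate estimate in $[\tau-\varepsilon,\tau+\varepsilon]$, and hence a mean in $[\tau-2\varepsilon,\tau+2\varepsilon]$.

If such survivors exist, let $a$ be the least rank with $\mu_{[a]}\le\tau+2\varepsilon$. Then $a\le a_{p-1}$, by (1) for $p\ge2$ and trivially for $p=1$. These survivors have rank at least $a$ and mean at least $\mu_{[a]}-4\varepsilon>\mu_{[a]}-\Delta$. They therefore belong to the crowd of rank $a$, and by item 5 there are at most $b$ of them. ∎

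*Proof of Theorem 1.* By Claim 4.3, step 2 halves $\varepsilon$ only when $4\varepsilon\ge\Delta$. The same is true of step 4. Indeed, from the end of pass $P$ onward the best arm is stored and calibrated, so $\tau\ge\mu_{[1]}-2\varepsilon$, and every survivor has mean at least $\mu_{[1]}-4\varepsilon$. Thus $\varepsilon\ge\Delta/8$ throughout, the algorithm terminates, and by Claim 4.2 it returns the best arm.

At least $b$ new arms are stored before each sweep. So there are at most $n/b$ sweeps, each costing $O(bh/\Delta^2)$ pulls. There are $O(P+\log(2/\Delta))$ calibrations: one for each pass and one for each halving. The costs of the latter are dominated by a geometric series. All calibrations together therefore cost $O\big(Pb\,\Delta^{-2}\log(n\log(2/\Delta)/\delta)\big)$. ∎

### 4.2 Moderate Gaps: Proof of Theorem 2

On a set of about $n^{1-\alpha}$ arms, the budget lets us improve the accuracy by a polynomial factor in each pass. The profile lets us work on such sets in all but one of the passes that pull arms.

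Let $q=n^{-\alpha}\ln n$, $K=\lceil2n^{1-\alpha}\rceil$ and $w=\lceil(\alpha/8)\log n\rceil$.

> **Refine$(S,z)$.** For $j=0,1,2,\dots$, estimate every arm of $S$ to accuracy $\varepsilon_j=2^{-j}$, with failure probability $1/(n(j+1))^2$. Each pass handles $w$ consecutive values of $j$. Let $v_j$ be the largest estimate, and call an arm *close* if its estimate is at least $v_j-4\varepsilon_j$. For the first $j$ with at most $z$ close arms, return $v_j$, $\varepsilon_j$ and those arms.
>
> **The algorithm.**
>
> 1. Put each arm in $S$ independently with probability $q$. Obtain $v$ and $\varepsilon$ from Refine$(S,2qK)$.
> 2. In one pass, pull each arm in up to $\lceil\ln n\rceil$ blocks of $\lceil h/\varepsilon^2\rceil$ fresh pulls. Reject it if its running average after some block is below $v-2\varepsilon$. Let $S'$ be the set of arms not rejected.
> 3. Run Refine$(S',1)$, and fetch the close arm in one more pass.

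*Proof of Theorem 2.* Let $a=\lceil n^\alpha\rceil$. At most $a-1+t(a)\le K$ arms have mean above $\mu_{[a]}-\Delta$. Since $qK\ge2\ln n$, the following hold with probability $1-o(1)$:

- $|S|\le2qn$, and $S$ contains one of the top $a$ arms;
- $S$ contains at most $2qK$ of the top $K$ arms, and more than $2qK$ of the top $3K$ arms;
- all estimates made by Refine have the stated accuracy.

In either call to Refine, a close arm has mean within $6\varepsilon_j$ of the best arm of the set. Conversely, every arm of the set with mean at least $v_j-3\varepsilon_j$ is close.

In step 1, once $6\varepsilon_j<\Delta$, all close arms are among the top $K$, so the call stops. Hence $\varepsilon\ge\Delta/12$. When the call stops, fewer than $3K$ arms of the whole instance have mean at least $v-3\varepsilon$. Otherwise more than $2qK$ arms of $S$ would be close.

In step 2, we have $\mu_{[1]}\ge v-\varepsilon$. So the best arm is rejected with probability at most $\sum_{g\ge1}e^{-2hg}\le\delta/5$. An arm with mean below $v-3\varepsilon$ survives $g$ blocks with probability at most $e^{-2hg}$. All such arms are therefore rejected with probability $1-o(1)$, giving $|S'|<3K$. They use at most $2n$ blocks in expectation, and thus at most $8n/\delta$ blocks with probability $1-\delta/4$. The other arms use at most $3K\lceil\ln n\rceil=o(n)$ blocks. So step 2 costs $O(n/\Delta^2)$ pulls.

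In step 3, the best arm is always close, and it is the only close arm once $6\varepsilon_j<\Delta$. The output is therefore correct.

Each call to Refine makes $O(1+\log(1/\Delta)/w)$ passes over a set of $O(n^{1-\alpha}\log n)$ arms. Its finest accuracy is at least $2^{-w}\Delta/12$, and $4^w\le4n^{\alpha/4}$. Its cost is thus $O(n^{1-\alpha/2}\log\log(4/\Delta)/\Delta^2)$. ∎

## 5 Auxiliary Lemmas for the Lower Bounds

Fix a budget $f$ and a number $\zeta\in(0,1)$. Choose scales $\eta_1>\eta_2>\cdots>0$ and integers $0=T_0<T_1<\cdots$ such that
$$\eta_1\le\frac1{4n},\qquad T_p>f(\eta_p),\qquad \eta_{p+1}\le\frac{\eta_p}{2n},\qquad n\,\eta_{p+1}\sqrt{T_p}\le\frac\zeta4.\tag{2}$$
This can be done inductively for any finite $f$. For $f(\Delta)=Cn/\Delta^2$, take $\eta_p=(\zeta/(6Cn^2))^p$ and $T_p=\lfloor f(\eta_p)\rfloor+1$.

Let ALG be a possibly randomized algorithm with memory $m$. Its *epoch* $p$ consists of the pulls numbered $T_{p-1}+1,\dots,T_p$. We say that ALG *visits* a set $B$ in epoch $p$ if it makes at least $T_{p-1}$ pulls, and the arriving arm lies in $B$ at some moment after pull $T_{p-1}$ and no later than pull $T_p$. Without a visit, ALG pulls at most $m$ distinct arms of $B$ in that epoch, and none if $p=1$.

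> **A family of hard instances.** The family is specified by an integer $J\ge2$, a *level* $\ell(i)\in[J]$ for each arm $i$, and the following data for each $p\in[J]$:
>
> - a *batch* $B_p$, which is an interval of arms of level at least $p$;
> - a count $1\le e_p\le|B_p|$, smaller than the number of arms of level at least $p$, with $e_J=1$.
>
> Let $F_p$ be the set of arms of level greater than $p$. The *reference instance* $\nu$ has means $\nu_i=\frac12-i\,\eta_{\ell(i)}$. For $E\subseteq B_p$ of size $e_p$, obtain $\nu^{p,E}$ from $\nu$ in two steps.
>
> 1. Give all arms of $F_p\setminus E$ the mean $\frac12$.
> 2. Place the arms of $E$ at distances $\eta_p,2\eta_p,\dots,e_p\eta_p$ above the best arm outside $E$.
>
> The family is *admissible* for $t$ if $|F_p|\le t(e_p+1)$ for all $p$.

**Observation 5.1.** *In an admissible family, $\nu^{p,E}$ belongs to $\mathcal I(t)$ and has gap $\eta_p$. It differs from $\nu$ by at most $2n\eta_p$ on $E$ and by at most $n\eta_{p+1}$ elsewhere. All means lie in $[1/4,3/4]$.*

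*Proof.* The gap and the differences follow from the construction, since the best arm outside $E$ has mean in $[\frac12-n\eta_p,\frac12]$. The arms outside $E\cup F_p$ have level at most $p$. By (2), their means are at least $\eta_p$ apart from each other and from $\frac12$. Thus every crowd with more than one arm lies within $F_p\setminus E$. Those arms have rank at least $e_p+1$, so admissibility suffices. ∎

The *$(p,E)$-run* of ALG is its execution cut off just before it would pull an arm of $E$ in epoch $p$, or just after pull $T_p$, whichever comes first.

**Lemma 5.2.** *The laws of the $(p,E)$-run under $\nu$ and under $\nu^{p,E}$ are within total variation distance $\zeta$.*

*Proof.* The run contains at most $T_{p-1}$ pulls of $E$ and at most $T_p$ other pulls. Apply Fact A.3 with $V=T_{p-1}(2n\eta_p)^2+T_p(n\eta_{p+1})^2\le5\zeta^2/16$. ∎

The next lemma says that the budget forces a visit to $B_p$ in epoch $p$.

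**Lemma 5.3.** *Suppose that on each $\nu^{p,E}$, ALG makes $T_p$ or more pulls with probability at most $\rho$. Suppose also that a uniformly random $E$ avoids any fixed $m$ arms with probability at least $\pi$; for $p=1$ we may simply take $\pi=1$. Then*
$$\Pr_\nu\big[\text{ALG makes at least }T_p\text{ pulls and does not visit }B_p\text{ in epoch }p\big]\le\frac{\rho+\zeta}{\pi}.$$

*Proof.* Call the displayed event $\mathcal B$. Let $\mathcal A_E$ be the event that ALG makes at least $T_p$ pulls and pulls no arm of $E$ in epoch $p$. It is determined by the $(p,E)$-run, so $\Pr_\nu[\mathcal A_E]\le\rho+\zeta$.

Now draw $E$ independently of the execution on $\nu$. On $\mathcal B$, ALG pulls at most $m$ arms of $B_p$ in epoch $p$, and none if $p=1$. Hence $\mathbb E_E\Pr_\nu[\mathcal A_E]\ge\pi\Pr_\nu[\mathcal B]$. ∎

Correctness forces ALG to reach the last epoch.

**Lemma 5.4.** *Suppose that on each $\nu^{J,\{i\}}$, ALG returns $i$ after fewer than $T_J$ pulls with probability at least $1-\delta$. Let $\mathcal G$ be the event that ALG visits $B_J$ in epoch $J$. Then*
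$$\Pr_\nu[\mathcal G]\ge1-\delta-\zeta-\frac{m+1}{|B_J|}.$$

*Proof.* For $i\in B_J$, let $\mathcal H_i$ be the event that ALG pulls $i$ in epoch $J$ or returns $i$ after fewer than $T_J$ pulls. It is determined by the $(J,\{i\})$-run, so $\Pr_\nu[\mathcal H_i]\ge1-\delta-\zeta$. Outside $\mathcal G$, at most $m+1$ of the events $\mathcal H_i$ hold. Average over $i$. ∎

## 6 The Multi-Pass Lower Bound: Proof of Theorem 3

Run the recursion of Section 3 at $s=16m$. Since $d\le D(t,s)$, we have $k_p>s$ and $a_p\ge2$ for all $1\le p<d$. We will build an admissible family with $J\le2d$ such that
$$me_p\le|B_p|/2\quad\text{for }1<p<J,\qquad\qquad|B_J|\ge4(m+1).\tag{3}$$
There are two cases, according to how fast the recursion shrinks.

### 6.1 The Shrinking Case

Suppose that $k_{p+1}\le k_p/2$ for all $1\le p\le d-2$. Put $J=d$ and $k_0=n$, and define
$$B_p=(k_p,k_{p-1}]\quad(p<d),\qquad B_d=[1,k_{d-1}].$$
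The arms of $B_p$ get level $p$, so $F_p=[1,k_p]$ for $p<d$. Set $e_1=n-k_1$, $e_d=1$, and $e_p=a_{p-1}-1$ for $1<p<d$.

The family is admissible, because $k_1\le t(n-k_1+1)$ and $k_p\le t(a_{p-1})$. For $1<p<d$, we have $e_p<k_{p-1}/s\le|B_p|/(8m)$. Also $|B_d|>16m$. So (3) holds.

The batches arrive in the order $B_d,\dots,B_1$. Hence visits to different batches $B_p$, each in its own epoch $p$, occur in different passes.

### 6.2 The Stalling Case

Suppose instead that $k:=k_{u+1}>k_u/2$ for some $1\le u\le d-2$. Put $J=2d-2$. The first $k$ arms get level $J$, and the others get level $1$. Split $[1,k]$ into an early half and a late half, each with at least $\lfloor k/2\rfloor$ arms. Let $B_p$ be the late half for odd $p$ and the early half for even $p$. Set $e_J=1$, and $e_p=a_u-1$ for $p<J$.

The family is admissible, because $k\le t(a_u)$. For $p<J$, we have $me_p<k_u/16<k/8\le|B_p|/2$. Since $k>16m$, we also have $|B_J|\ge8m$. So (3) holds.

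For each $i\le d-1$, a visit to $B_{2i-1}$ in epoch $2i-1$ and a visit to $B_{2i}$ in epoch $2i$ force a new pass to begin between them.

### 6.3 Putting Everything Together

*Proof of Theorem 3.* Take $\zeta=\delta$. By Observation 5.1, all instances $\nu^{p,E}$ lie in $\mathcal I(t,\widetilde\Delta)$ whenever $\widetilde\Delta\le\eta_{2d}$. By (3), Lemma 5.3 applies to every $p<J$ with $\rho=\delta$ and $\pi\ge1/2$. Lemma 5.4 gives $\Pr_\nu[\mathcal G]\ge1/2$.

Call epoch $p$ *missed* if ALG does not visit $B_p$ in it. On $\mathcal G$, epoch $J$ is not missed, and ALG makes at least $T_p$ pulls for every $p<J$. Conditioned on $\mathcal G$, each epoch is therefore missed with probability at most $8\delta$. So some execution misses at most $8\delta J$ epochs.

In the shrinking case, this execution makes at least $d-8\delta d$ passes. In the stalling case, it makes at least $1+(d-1)-16\delta d$ passes. ∎

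*Proof of Proposition 3.4.* Take $\zeta=3^{-m}/100$ and $f(\Delta)=Cn/(\zeta\Delta^2)$. By Markov's inequality, ALG exceeds this budget with probability at most $\zeta$. The scales are $\eta_p=(\zeta^2/(6Cn^2))^p$. Let $J$ be the largest even integer with $\eta_J\ge\widetilde\Delta$. We may assume that $J\ge2$, as the claim is otherwise trivial.

Use the levels and batches of Section 6.2 with this $J$ and with $k=n$, and set $e_p=\lfloor n/4\rfloor$ for $p<J$. This family is admissible for $t_4$. Each of $m$ fixed arms avoids a random $E$, given that the earlier ones did, with probability at least $1-\frac{n/4}{7n/16}\ge\frac13$.

Lemma 5.3 with $\rho=\zeta$ and $\pi=3^{-m}$ now gives the bound $1/50$. Lemma 5.4 with $\delta=1/8+\zeta$ gives $\Pr_\nu[\mathcal G]\ge1/2$. Some execution thus misses at most $J/25$ epochs and makes at least $J/2-J/25$ passes. ∎

## 7 The Memory Threshold: Proof of Theorem 4

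We nest $J$ exact ties. At each tie, the memory has a small chance of containing no arm above it, and one such accident is enough to make the algorithm fail.

Suppose that ALG makes at most $P$ passes and has budget $f$. Choose scales as in (2) with $\zeta=1/J$, and let $K=10JnP$.

> **A distribution of hard instances.**
>
> 1. Let $A_0=[r^J]$. For $j=1,\dots,J$, let $A_j$ be a uniformly random subset of $A_{j-1}$ of size $r^{J-j}$.
> 2. Let $W_0=[K^J]$, viewed as an interval of epochs. For $j=1,\dots,J$, split $W_{j-1}$ into $K$ equal intervals and let $W_j$ be a uniformly random one. Put $p_j=\min W_j$.
> 3. An arm $i\notin A_0$ has mean $\frac12-i\eta_1$. An arm of $A_0$ has mean $\frac12$, plus a *bonus* $\eta_{p_j}$ for each $j\ge1$ such that it lies in $A_j$.

The best arm is the single element of $A_J$, and the gap is $\eta_{p_J}$. Distinct means differ by at least the gap. The tie $A_{j-1}\setminus A_j$ has $(r-1)|A_j|$ arms, all of rank greater than $|A_j|$. Hence the instance belongs to $\mathcal I(t_r)$. A successful execution returns the best arm after fewer than $T_{p_J}$ pulls.

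**Delaying the bonuses.** Let $R_j$ be the execution of ALG in which only bonuses $1,\dots,j$ exist, and bonus $j'$ is switched on only from epoch $p_{j'}$ onward. We couple $R_0,\dots,R_J$ by using the same random bits, and the same uniform variable to generate the reward of each numbered pull.

Compare the true execution with $R_J$, through epoch $p_J$. If $j$ is the first bonus not yet switched on, then the means differ by at most $n\eta_{p_j}$. At most $T_{p_j-1}$ pulls are of this kind. By (2), Fact A.3 applies with $V=J\zeta^2/16$. So the two executions are within total variation distance $J^{-1/2}$.

**One accident is enough.** Let $Z_j$ be the set of arms that $R_{j-1}$ pulls during the epochs of $W_j$, together with the arm it returns, if any. Suppose that $Z_j\cap A_j=\emptyset$. Bonuses $j,\dots,J$ affect only arms of $A_j$, and only from epoch $p_j$ onward. Since $[p_j,p_J]\subseteq W_j$, the executions $R_J$ and $R_{j-1}$ agree through epoch $p_J$. Hence $R_J$ does not return the best arm within its budget.

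**The sets $Z_j$ are small.** The execution $R_{j-1}$ does not depend on which part of $W_{j-1}$ becomes $W_j$. Its stream advances at most $nP$ times. So in all but $nP$ of the $K$ parts, it pulls at most $m+1$ distinct arms. Therefore $\Pr[|Z_j|>m+2]\le nP/K$.

**An accident is likely.** Fix the intervals, the random bits and the uniform variables, and reveal $A_1,A_2,\dots$ in order. The set $Z_j$ is determined before $A_j$ is drawn. For $j<J$, we have $|A_{j-1}|\ge r^2\ge2(m+2)$. So if $|Z_j|\le m+2$, then $A_j$ avoids $Z_j$ with conditional probability at least
$$(1-2/r)^{m+2}\ge e^{-4(m+2)/r}\ge J^{-1/2}.$$

Altogether, ALG succeeds with probability at most
$$J^{-1/2}+\frac{JnP}K+\big(1-J^{-1/2}\big)^{J-1}.$$
Since $J\ge\lfloor\sqrt{\log n}\rfloor$, this is less than $1/2$ for large $n$. ∎

## Appendix A: Standard Technical Tools

**Fact A.1** (Hoeffding). *The average of $N$ independent samples in $[0,1]$ exceeds its expectation by at least $\varepsilon$ with probability at most $e^{-2N\varepsilon^2}$. The same bound holds for the lower tail.*

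**Fact A.2** (Chernoff). *Let $Y_1,Y_2,\dots$ be indicators with $\Pr[Y_i=1\mid Y_1,\dots,Y_{i-1}]\le y_i$ for fixed numbers $y_i$. If $R\ge6\sum_iy_i$, then $\Pr[\sum_iY_i\ge R]\le2^{-R}$.*

**Fact A.3** (change of measure). *Run an algorithm for a bounded number of pulls in two Bernoulli environments. Their means lie in $[1/4,3/4]$ and may depend on time. Suppose that along every possible run, the squared differences between the two means of the pulled arms sum to at most $V$. Then the laws of the two runs are within total variation distance $\sqrt{8V/3}$.*

Fact A.3 combines the chain rule for KL divergence, Pinsker's inequality, and the bound $\mathrm{KL}(\mathrm{Bern}(x)\,\|\,\mathrm{Bern}(y))\le(x-y)^2/(y(1-y))$.

## Appendix B: Missing Proof in Section 2.2

*Proof of Observation 2.1.* A log-concave density has a log-concave survival function. So $\Lambda(x)=-\ln\Pr[\mu>x]$ is convex and nondecreasing. The numbers $e^{-\Lambda(\mu_{[a]})}$ are uniform order statistics. We may therefore write them as $S_a/S_{n+1}$, where $S_j$ is the $j$-th partial sum of an infinite sequence of independent standard exponentials.

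Suppose that rank $i$ lies in the crowd of a rank $a\ge2$. The interval $[\mu_{[i]},\mu_{[a]}]$ is shorter than $[\mu_{[2]},\mu_{[1]}]$ and lies to its left. By convexity, $\Lambda$ increases by no more on the first interval than on the second. That is, $S_i/S_a\le S_2/S_1$.

By the strong law of large numbers, there is a $\kappa=\kappa(\delta)$ such that, with probability at least $1-\delta$, we have $1/\kappa\le S_j/j\le\kappa$ for all $j$. On this event $i\le2\kappa^4a$. So $r=\lceil2\kappa^4\rceil$ suffices. ∎
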